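# Control Data Scheduling for Scalar and Modal Plants: Hardness and Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**—When remote controllers share a few channels, one must decide which plants receive control data in each time slot. For a finite-horizon quadratic cost with a penalty per packet, a recent algorithm reaches a stationary point of a relaxed problem. This article examines how far that guarantee can be strengthened. We prove that the problem is strongly NP-hard, and has no fully polynomial approximation scheme unless P = NP, already for identical scalar integrators on one channel with a common positive penalty. We match this bound with a polynomial-time approximation scheme for modal plants of spectral radius at most one. Modal plants decouple into scalar modes and may have any dimension. For arbitrary modal plants, which include all scalar plants, we give a randomized quasi-polynomial scheme. Without modal structure, even a polynomial approximation ratio is NP-hard to attain for unstable second-order plants.

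## I. Introduction

In a networked control system, collisions limit how many controllers can transmit at once, and every packet costs actuator effort. Zhong et al. [1] combined both restrictions in one linear quadratic (LQ) scheduling problem. They proved that the alternating direction method of multipliers (ADMM) yields an $L$-stationary point of a relaxation. Stationarity does not bound the distance to the optimal cost, which raises the question of what an efficient algorithm can guarantee.

*1) Scheduling Algorithms:* Shi et al. [2] found explicit optimal schedules for certain single plants. Xu et al. [3] treated a single scalar plant and special families of several scalar plants. Nishida and Okano [4] gave a data-dependent guarantee for greedy scheduling of one plant, and Jiao et al. [5] used a convex relaxation to schedule the actuators of one plant. None of these methods is known to come arbitrarily close to the optimum for a general collection of scalar plants.

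*2) Computational Complexity:* The problem is called NP-hard in [1] because it is a mixed-integer program, but no reduction is given. Hardness proofs for related selection problems, such as that of Ye et al. [6], encode the instance in one system of growing dimension; see also the survey [7]. They do not apply to decoupled scalar plants. Kleinberg and Mishra [8] recently obtained hardness and an approximation scheme for pinwheel scheduling, which has neither dynamics nor a quadratic cost.

**Table I.** Guarantees for problem (2). Lower bounds assume P ≠ NP.

| Source | Plants | Guarantee |
|---|---|---|
| Xu et al. [3] (no penalty) | Special scalar families | Optimal |
| Zhong et al. [1] | General | Stationary for a relaxation |
| Theorem 6 | Identical scalar integrators | No FPTAS |
| Theorem 10 | Modal, spectral radius ≤ 1 | PTAS |
| Theorem 12 | Modal | Randomized quasi-polynomial scheme |
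| Theorem 7 | Identical, second order, unstable | No polynomial ratio |

Table I places our results among these works. To our knowledge, they are the first hardness proof for scalar plants and the first approximation schemes for this problem. The contributions are:

1. We show that scheduling identical integrators, which differ only in their initial states, is strongly NP-hard (Theorem 6).
2. We replace stationarity by $(1+\varepsilon)$-optimality in polynomial time for modal plants of spectral radius at most one (Theorem 10). Dimensions, weights and the number of channels are unrestricted. The main tool, Lemma 8, removes large fluctuations from a random schedule at little cost.
3. We treat unstable modal plants in randomized quasi-polynomial time (Theorem 12), and show that general vector plants are inapproximable (Theorem 7).

*Notations:* We write $x_+=\max\{x,0\}$ and $A'$ for the transpose. Operations and inequalities on functions are pointwise. A polynomial-time approximation scheme (PTAS) attains the ratio $1+\varepsilon$ in polynomial time for each fixed $\varepsilon\in(0,1]$. It is fully polynomial (an FPTAS) if the time is also polynomial in $1/\varepsilon$. Data are rational, the horizon is written in unary, and $|I|$ is the input length.

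## II. Problem Formulation

### A. System Model

We use the model of [1], with slots numbered $s=1,\dots,T$. Plant $i\in\{1,\dots,N\}$ has a known initial state and obeys

$$x_{s,i}=A_ix_{s-1,i}+\zeta_{s,i}B_iu_{s,i},\qquad \zeta_{s,i}\in\{0,1\}.\tag{1}$$

Let $Q_i\succeq0$, $R_i\succ0$ and $\alpha_i\ge0$. For a given schedule, $J_i$ is the minimum over the inputs of $\sum_{s=0}^Tx_{s,i}'Q_ix_{s,i}+\sum_{s=1}^T\zeta_{s,i}u_{s,i}'R_iu_{s,i}$. Put $F_i=J_i+\alpha_i\sum_s\zeta_{s,i}$. With $z<N$ channels, the problem is

$$\mathrm{OPT}=\min_\zeta\ \sum_{i=1}^NF_i\qquad\text{s.t.}\quad\sum_{i=1}^N\zeta_{s,i}\le z,\quad s=1,\dots,T.\tag{2}$$

**Definition 1.** Plant $i$ is *modal* if $A_i$ is normal and the matrices $A_i$, $Q_i$ and $D_i=B_iR_i^{-1}B_i'$ commute pairwise. A modal plant is *non-expansive* if $A_i$ has spectral radius at most one.

**Remark 2.** Every scalar plant is modal. So are the spatially distributed systems in [1, Sec. IV-B], where $Q_i=R_i=I$ and $A_i,B_i$ are functions of one symmetric matrix. Our algorithms never compute the modes. They only evaluate $F_i$ on schedules, which amounts to solving a rational linear system.

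### B. Reformulation

A *profile* is a nondecreasing function $n:\{0,\dots,T\}\to\mathbb R$ with $n(0)=0$. It is *binary* if all increments $\zeta_s=n(s)-n(s-1)$ are 0 or 1. A binary profile describes the schedule of one plant, with $n(s)$ packets in the first $s$ slots. We call $\sum_in_i(s)$ the *load* at $s$.

For a modal plant, $A_i,Q_i,D_i$ are diagonal in a common unitary basis. Hence so is the Riccati recursion $S_T=Q_i$, $S_{s-1}=Q_i+A_i'S_s(I+\zeta_sD_iS_s)^{-1}A_i$. For a mode with diagonal entries $a,q,d$, put $\lambda=|a|^2$ and $g=qd$. Then $J_i$ is a nonnegative combination of the mode costs $G(n)=p_0$, where

$$p_T=1,\qquad p_{s-1}=1+\lambda\phi_{\zeta_s}(p_s),\qquad\phi_\zeta(p)=\frac p{1+g\zeta p}.\tag{3}$$

This defines $G$ for all profiles. Modes with $\lambda g=0$ contribute nonnegative constants and need no further attention. For the other modes, (3) is the dynamic programming recursion for

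$$G(n)=\min_{v:\,v_0=1}\ \sum_{s=0}^T\lambda^sv_s^2+\sum_{s=1}^T\frac{\lambda^s(v_{s-1}-v_s)^2}{g\zeta_s},\tag{4}$$

where $\zeta_s=0$ forces $v_s=v_{s-1}$ and contributes nothing to the second sum. We may take $v$ nonincreasing and nonnegative, because replacing $v_s$ by $(\min_{l\le s}v_l)_+$ increases no term. We write $\sigma(s)=\sum_{l=0}^{s-1}\lambda^l$.

**Lemma 3.** Let $M\ge1$ be an integer. Every mode satisfies:

- (a) If $\tilde n\ge n$, then $G(\tilde n)\le G(n)$.
- (b) $G$ is convex, and $G(\theta n)\le G(n)/\theta$ for $0<\theta\le1$.
- (c) $1/G((n-M)_+)\ge1/G(n)-gM$.

If $\lambda\le1$, then also:

- (d) $G(\min\{n,M\})\le G(n)+1/(gM)$ for binary $n$.
- (e) Let $\psi$ be nondecreasing and integer-valued, with $s\le\psi(s)\le\theta s$. Moving the packets of each slot $s$ to slot $\psi(s)$, and discarding those beyond $T$, multiplies $G$ by at most $\theta$.

*Proof.* See Appendix A. ∎

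Part (a) extends the comparison of early and late packets behind [2], [3]. It lets us replace the collision constraints by load constraints.

**Lemma 4.** For modal plants, binary profiles with

$$\sum_in_i(s)\le zs,\qquad s=1,\dots,T,\tag{5}$$

can be turned in polynomial time into a feasible schedule for (2) of no greater cost.

*Proof.* Let $k$ be the first slot with more than $z$ packets. By (5), some slot $k'<k$ has fewer than $z$. Some plant therefore uses $k$ but not $k'$, and we move that packet to $k'$. By Lemma 3(a), the cost does not increase. No slot before $k$ is overloaded, so (5) persists. Each such move lowers the total overload by one. ∎

## III. Methodology

### A. Lower Bounds

Both reductions start from restricted numerical three-dimensional matching, stated here with the second permutation shifted by $N$.

**Lemma 5** (Yu, Hoogeveen and Lenstra [9]). The following problem is NP-complete. Given integers $c_1,\dots,c_N\in[N+2,3N]$ with sum $N(2N+1)$, decide whether there are orderings $(j_i)$ of $\{1,\dots,N\}$ and $(k_i)$ of $\{N+1,\dots,2N\}$ with $j_i+k_i=c_i$ for all $i$.

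**Theorem 6.** It is NP-hard to find a schedule of cost at most $(1+N^{-27})\,\mathrm{OPT}$, even under all of these restrictions:

- $z=1$ and $A_i=B_i=Q_i=1$;
- all plants have the same $R_i$ and the same $\alpha_i>0$;
- $T$ and all numerators and denominators in the data are polynomially bounded in $N$.

Thus (2) is strongly NP-hard for identical integrators, and has no FPTAS for them unless P = NP.

*Proof.* See Appendix B. ∎

The reduction works on three scales. The penalty gives each plant exactly two packets. A smaller term places all first packets before all second packets. What then remains of the cost is essentially $\sum_i(j_i+k_i-c_i)^2$.

With two unstable modes and one input, the same matching problem produces a far larger gap.

**Theorem 7.** For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate (2) within $2^{|I|^{1-\varepsilon}}$. This holds for $z=1$, $\alpha_i=0$, $B_i=[1,1]'$, $Q_i=I$, $R_i=1$ and a common unstable diagonal $2\times2$ matrix $A$ that is part of the input.

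*Proof.* See Appendix C. ∎

These plants violate Definition 1 only because $A$ and $D_i$ do not commute.

### B. Non-Expansive Plants

We let a linear program (LP) choose a distribution over profiles for each plant, with the load constrained in expectation. Rounding is difficult because two profiles of one plant may differ by a large share of the total capacity. The next lemma keeps the first few packets random and takes the remaining ones from the mean profile.

**Lemma 8.** Let plant $i$ be modal and non-expansive, and let $n$ be a random binary profile with mean $\ell$. For an integer $M\ge1$, define

$$n^M=\max\bigl\{\min\{n,M\},\ \lceil\ell\rceil-M\bigr\}.\tag{6}$$

Then $n^M$ is binary, $\mathbb En^M\le\ell$, and any two realizations of $n^M$ differ by at most $M$ in every slot. For every integer $b\ge1$, some $M\in\{1,2,4,\dots,2^{b-1}\}$ satisfies

$$\mathbb EF_i(n^M)\le(1+6/b)\,\mathbb EF_i(n).$$

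*Proof.* Both arguments of the maximum are integer-valued with increments 0 or 1, and $n^M(0)=0$. Hence $n^M$ is binary. Only the first argument is random, and it lies in $[0,M]$, which bounds the difference of two realizations. Where $\ell(s)\le M$, we have $n^M(s)\le n(s)$. Elsewhere both arguments are at most $\ell(s)$. Thus $\mathbb En^M\le\ell$, and the expected packet penalty does not increase.

Fix a mode, and put $c=\mathbb EG(n)$ and $u=gMc$. Lemma 3(a),(d) gives

$$\mathbb EG(n^M)\le c\,(1+1/u).$$

Moreover, $n^M\ge(\ell-M)_+$, and $G(\ell)\le c$ by convexity. If $u\le1/2$, Lemma 3(a),(c) therefore gives

$$G(n^M)\le\frac c{1-u}\le c\,(1+2u).$$

As $M$ runs over powers of two, the terms $2u$ with $u\le1/2$ sum to at most 2, and the terms $1/u$ with $u>1/2$ sum to at most 4. The average of $\mathbb EG(n^M)$ over the $b$ values of $M$ is thus at most $(1+6/b)c$. This holds for every mode, so we can sum over the modes and choose the best $M$. ∎

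Averaging over thresholds follows the shifting idea of [10]. The next step drops constraints in the manner of Beck and Fiala [11].

**Lemma 9.** Suppose each plant has an explicitly listed distribution over binary profiles that differ pairwise by at most $M$ in every slot. Given slots $s_1,\dots,s_r$, one can select in polynomial time one profile from each support such that the total cost is at most its expectation, and the load at $s_j$ exceeds its expectation by at most $jM$.

*Proof.* For $j=r,r-1,\dots,0$, minimize the expected cost over distributions on the current supports, keeping the expected loads at $s_1,\dots,s_j$ fixed. Pass to a basic optimal solution. This LP has $N+j$ equations, so at most $j$ plants retain more than one profile. Later steps alter only those plants, each by at most $M$ at $s_j$. After the step $j=0$, every plant has one profile. ∎

We combine these lemmas with geometric grids and time stretching, which are standard in machine scheduling [12]. Put $b=\lceil18/\varepsilon\rceil$, $\beta=1/b$ and $\delta=\beta^2/8$. Define

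$$s_0=0,\qquad s_j=\min\{T,\lfloor(1+\delta)(s_{j-1}+1)\rfloor\},$$

stopping at $s_r=T$. Then $j\le2+\log_{1+\delta}s_j$ for $j\ge1$. Hence there is an integer $C\ge4/\beta$, depending only on $\varepsilon$, such that

$$j2^b\le\delta zs_j\quad\text{whenever }zs_j>C.\tag{7}$$

Set $h=0$ if $z>C$, and $h=\min\{C,T\}$ otherwise. Let $\mathcal P$ consist of the binary profiles

$$n(s)=\max_{1\le j\le r}\bigl(m_j-(s_j-s)_+\bigr)_+,\tag{8}$$

where $m_1\le\dots\le m_r$ and $m_j\in\{0,s_0+1,\dots,s_{j-1}+1\}$.

**Algorithm 1.** Enumerate all ways to prescribe the profiles on slots $1,\dots,h$ so that (5) holds there. For each prescription:

1. Minimize the expected cost over distributions on $\mathcal P$ that agree with it, subject to $\sum_i\mathbb En_i(s_j)\le(1-2\delta)zs_j$ for all $s_j>h$. Skip the prescription if this LP is infeasible.
2. Apply (6) to each plant with its best $M\in\{1,2,4,\dots,2^{b-1}\}$.
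3. Select profiles by Lemma 9 and remove collisions by Lemma 4.

Return the cheapest schedule found.

**Theorem 10.** Algorithm 1 is a deterministic PTAS for (2) on non-expansive modal plants, with arbitrary dimensions, weights, penalties and number of channels.

*Proof.* See Appendix D. ∎

Integrators belong to this class. By Theorem 6, the PTAS cannot be improved to an FPTAS unless P = NP.

### C. Unstable Plants

Delaying the first packet of an unstable plant can be arbitrarily expensive, so time cannot be stretched. We instead gain capacity from the *follow-up packets*, meaning all packets of a plant except its first. Let $f(s)$ be the total number of follow-up packets in slots $1,\dots,s$.

**Lemma 11.** Given binary profiles for modal plants and an integer $K\ge4$, one can delete follow-up packets in polynomial time so that the load at each $s$ falls by at least $\lfloor f(s)/K\rfloor$, while the total cost grows by a factor of at most $1+(4+2\ln K)/K$.

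*Proof.* List all follow-up packets in time order and cut the list into consecutive groups of $K$, the last possibly smaller. Do the same separately for each plant. Each follow-up packet joins two groups, so these packets are the edges of a bipartite multigraph of degree at most $K$. By König's theorem it has a proper $K$-edge-coloring, computable in polynomial time. Delete a uniformly random color. Every full group loses one packet, which gives the load bound.

Consider a plant that loses packets. Let $j\ge2$ be the rank, among all its packets, of the first deleted one. Its $l$-th deleted packet has rank at least $(l-1)K+2$. Its new profile is therefore at least $1-\theta$ times the old one, where $\theta=\max\{1/j,2/K\}\le1/2$. By Lemma 3(a),(b), its cost grows by a factor of at most $1+2\theta$. Put $\theta=0$ if the plant loses nothing.

Each follow-up packet is deleted with probability $1/K$, so $\mathbb E\theta\le2/K+\sum_{j=2}^K1/(jK)\le(2+\ln K)/K$. Choose the best color. ∎

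**Theorem 12.** Fix $\varepsilon\in(0,1]$ and consider modal plants of any spectral radius.

- (a) A randomized algorithm finds a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$, in time $(NT)^{O_\varepsilon(\log NT)}\,\mathrm{poly}(|I|)$.
- (b) Fix also $z$ and $\chi\ge1$. There is a deterministic PTAS for instances in which every nonzero eigenvalue of every $Q_iD_i$ is at least $1/\chi$.

*Proof.* See Appendix E. ∎

## IV. Case Study

A small example shows the gap between stationarity and Theorem 10. Take two scalar plants with $A_i=B_i=Q_i=R_i=x_{0,i}=1$, and let $z=1$, $\alpha_i=0$ and $T\ge2$.

Give every slot to plant 1, with its unconstrained LQ inputs. These inputs are all nonzero, and the gradient of the cost vanishes on them. For all sufficiently large $L$, a gradient step of length $1/L$ followed by projection onto the collision constraints returns the same point. The point is therefore $L$-stationary in the sense of [1], yet plant 2 alone costs $T+1$.

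Driving plant 1 to zero in slot 1 and plant 2 to zero in slot 2 costs 5. Algorithm 1 thus returns a cost of at most $5(1+\varepsilon)$ for every horizon.

## V. Conclusion

For non-expansive modal plants, the stationarity guarantee of [1] can be raised to a PTAS, but not to an FPTAS unless P = NP. For general second-order plants, no polynomial ratio is attainable unless P = NP. For unstable modal plants, we obtain polynomial time only under the conditions of Theorem 12(b), and a PTAS without them remains open. The exponents in our schemes grow quickly as $\varepsilon$ decreases, so practical versions also remain to be found.

## Appendix A: Proof of Lemma 3

(a) We have $\phi_{\zeta+\xi}=\phi_\zeta\circ\phi_\xi$, and all maps in (3) are increasing in $p$. Every intermediate value satisfies $p\le1+\lambda p$. This is immediate for $\lambda\ge1$, and for $\lambda<1$ induction gives $p\le1/(1-\lambda)$. Consequently,

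$$\phi_\xi(1+\lambda p)\le\frac{1+\lambda p}{1+g\xi p}\le1+\lambda\ph_\xi(p).\tag{9}$$

So moving an amount $\xi$ one slot earlier does not increase $G$. Neither does increasing $\zeta_T$. Raising $n(s)$ to $\tilde n(s)$ in the order $s=T,\dots,1$ uses only these two operations.

(b) The expression in (4) is jointly convex in $(v,\zeta)$. Scaling $\zeta$ by $\theta$ multiplies its second sum by $1/\theta$.

(c) Let $\tilde n=(n-M)_+$ and write $G(\tilde n)=1+\lambda p$ as in (3). Adding $M$ to the first increment of $\tilde n$ gives a profile that is at least $n$. By (a) and (9),

$$G(n)\ge1+\lambda\phi_M(p)\ge\phi_M(G(\tilde n)).$$

Taking reciprocals proves the claim.

(d) Assume $n(T)>M$, since otherwise nothing changes. Let $k$ be the slot of the $M$-th packet, let $v$ be optimal for $n$, and put $c=v_k$. Use $v_s-c\,n(s)/M$ for $s\le k$, and zero afterwards. This sequence lies between $0$ and $v$. The first $M$ drops of $v$ sum to $1-c$, and each grows by $c/M$. Since $\lambda\le1$, the second sum in (4) grows by at most $(2c(1-c)+c^2)/(gM)\le1/(gM)$.

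(e) Move each drop of an optimal $v$ together with its packets. The second sum in (4) does not increase, because $\lambda^{\psi(s)}\le\lambda^s$ and Cauchy–Schwarz applies to merged drops. With $v_{T+1}=0$, the first sum equals

$$\sum_{s=1}^{T+1}(v_{s-1}^2-v_s^2)\,\sigma(s).$$

For $s\le T$, the move replaces $\sigma(s)$ by $\sigma(\min\{\psi(s),T+1\})$. This is at most $\theta\sigma(s)$, since $\sigma(s)/s$ is nonincreasing. ∎

## Appendix B: Proof of Theorem 6

Take an instance of Lemma 5. We may assume that $N$ exceeds an absolute constant. Put $\eta=N^{-4}$, $\tau=N^9$ and

$$T=\tau-1,\qquad R_i=\frac\tau\eta,\qquad\alpha_i=\frac{\tau\eta}{(1+2\eta)^2},\qquad x_{0,i}=1-\frac{\eta c_i}\tau.$$

For a set $S$ of slots, define a vector $y$ and a matrix $H$, indexed by $S$, by $y_s=1-s/\tau$ and $H_{ss'}=1-\max\{s,s'\}/\tau$. From initial state 1, inputs $u$ on $S$ cost $\tau(1+2y'u+u'Hu+u'u/\eta)$. The minimum is $\tau-\tau\eta\gamma(S)$, where

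$$\gamma(S)=y'(I+\eta H)^{-1}y\ge0.$$

With $w_i=x_{0,i}^2\le1$, the objective of (2) equals $\tau\sum_iw_i-\tau\eta\Pi$, where

$$\Pi=\sum_i\Bigl(w_i\gamma(S_i)-\frac{|S_i|}{(1+2\eta)^2}\Bigr).$$

Since $\mathrm{OPT}\le N\tau$, a schedule with ratio $1+N^{-27}$ maximizes $\Pi$ to within $\eta/\tau^2$. Fix such a schedule. By Lemma 3(a), we may close its idle slots, so that the used slots form an initial segment.

*Expansion for two packets.* Let $j<k\le2N$, $\xi=j/\tau$ and $\upsilon=k/\tau$. Then $\gamma(\{j,k\})$ is analytic in $(\xi,\upsilon,\eta)$ near the origin. Up to $\eta^2$ times an analytic function, it equals

$$(1-\xi)^2+(1-\upsilon)^2-\eta\bigl[(1-\xi)^3+(1-\upsilon)^3+2(1-\xi)(1-\upsilon)^2\bigr].$$

Taylor expansion in $(\xi,\upsilon)$ gives

$$\gamma(\{j,k\})=\frac2{1+2\eta}+a_1\xi+a_2\upsilon+a_3\xi^2+a_4\upsilon^2+a_5\xi\upsilon+O(N^3/\tau^3).$$

The coefficients are bounded and depend only on $\eta$. Up to errors $O(\eta^2)$, we have $a_1=-2+5\eta$, $a_2=-2+7\eta$ and $a_5=-4\eta$. Multiplying by $w_i=1-2\eta c_i/\tau+O(\eta^2N^2/\tau^2)$ yields

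$$w_i\gamma(\{j,k\})=\frac{2w_i}{1+2\eta}+\frac{a_1j+a_2k}\tau+\frac{a_3j^2+a_4k^2+4\eta\,[c_i(j+k)-jk]}{\tau^2}+O\Bigl(\frac\eta{N^2\tau^2}\Bigr).\tag{10}$$

Here we used $\eta^2N^2=N^3/\tau=\eta/N^2$.

*Step 1: Each plant has two packets.* For $|S|=m\ge1$, formula (4) is at least $\tau v_T^2+\tau(1-v_T)^2/(\eta m)\ge\tau/(1+\eta m)$. Hence $\gamma(S)\le m/(1+\eta m)$, which also holds for $m=0$. A plant with $m$ packets thus contributes to $\Pi$ at most

$$\omega(m)=\frac m{1+\eta m}-\frac m{(1+2\eta)^2}=\omega(2)-\frac{\eta(m-2)^2}{(1+\eta m)(1+2\eta)^2}.$$

If some plant has $m\ne2$, then $\Pi\le N\omega(2)-\eta/2$. By (10), any pairing of the first $2N$ slots attains $N\omega(2)-O(N^2/\tau)$. Our schedule must therefore be such a pairing, say $S_i=\{j_i,k_i\}$ with $j_i<k_i$.

*Step 2: First packets precede second packets.* The sum $\sum_i(j_i+k_i)$ is the same for all pairings. Hence (10) gives

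$$\Pi=\text{const}-\frac{a_2-a_1}\tau\sum_ij_i+O(N^3/\tau^2).$$

Here $(a_2-a_1)/\tau\ge\eta/\tau=N^{-13}$, while the error is $O(N^{-15})$. So $\sum_ij_i$ is minimal, which means that $\{j_i\}=\{1,\dots,N\}$.

*Step 3: The pair sums are prescribed.* Among the remaining pairings, the sums of $j_i$, $k_i$, $j_i^2$ and $k_i^2$ are fixed. Completing the square in (10) gives

$$\Pi=\text{const}-\frac{2\eta}{\tau^2}\Bigl[\sum_i(j_i+k_i-c_i)^2+O(1/N)\Bigr].$$

If the matching instance has a solution, the sum of squares for our schedule is at most $1/2+O(1/N)$, and hence zero. Checking whether our schedule solves the matching instance therefore decides that instance. ∎

## Appendix C: Proof of Theorem 7

Given an instance of Lemma 5 and an integer $\kappa\ge2$, put

$$T=4N,\qquad\mu=\kappa^{N+1},\qquad A=\mathrm{diag}(\kappa\mu^2,\mu),\qquad x_{0,i}=[\kappa^{-N}\mu^{-c_i},\,0]'.$$

Suppose the first two packets of plant $i$ occupy slots $j<k$, and let $d=k-j$. Then $Ax_{j-1,i}=[e,0]'$, where

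$$e\mu^d=\kappa^{j-N}\mu^{j+k-c_i}.\tag{11}$$

If the matching instance has a solution, use its slots. The input $u=-e/(1-(\kappa\mu)^{-d})$ in slot $j$ gives $Ax_{k-1,i}=u\mu^d[1,1]'$, which the second input cancels. Since (11) is at most one, all inputs and state coordinates have modulus at most 2. Thus $\mathrm{OPT}\le24N^2$.

Conversely, consider a schedule of cost less than $\kappa^2/16$. If a plant has fewer than two packets, set the missing indices $j,k$ equal to $T$. The coordinates of $x_{j,i}$ differ by $e$, so one has modulus at least $e/2$. That coordinate grows by a factor of at least $\mu$ per step until the input of slot $k$ acts. Hence that input or a coordinate of $x_{k,i}$ has modulus at least $e\mu^d/4$.

It follows that (11) is less than $\kappa$. This forces $j_i+k_i\le c_i<T$, so both packets exist. The $2N$ slots are distinct, and so their sum is at least $N(2N+1)=\sum_ic_i$. They are therefore $1,\dots,2N$, and $j_i+k_i=c_i$ for all $i$. Now (11) gives $j_i\le N$, and we have a solution of the matching instance.

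Thus every ratio below $\kappa^2/(384N^2)$ is NP-hard to attain, while $|I|=O(N^3\log\kappa)$. Choose $\log_2\kappa=N^{\lceil4/\varepsilon\rceil}$. Then $|I|^{1-\varepsilon}=O(\log\kappa/N)$, which proves the claim. ∎

## Appendix D: Proof of Theorem 10

*Running time.* We have $|\mathcal P|\le4^r=(2T)^{O(1/\delta)}$. Each prescription contains at most $zh\le C^2$ packets. For fixed $\varepsilon$, the algorithm thus solves polynomially many LPs of polynomial size.

*The family $\mathcal P$ suffices.* Let $n^*$ be binary. In (8), take for $m_j$ the largest allowed value not exceeding $n^*(s_j)$. Then $m_j\ge n^*(s_j)/(1+\delta)$. The resulting profile $n$ satisfies $n\le n^*$, because $n^*$ has increments at most one. Also, $(1+\delta)n$ is at least the profile obtained by postponing each packet of $n^*$ to the first grid point not before it. Lemma 3(a),(b),(e) gives

$$F_i(n)\le(1+\delta)^2F_i(n^*).\tag{12}$$

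*The LP value.* In an optimal schedule, move slot $s$ to $\lfloor(1+\beta)s\rfloor$, discarding packets beyond $T$. The profiles remain binary and satisfy (5), and the cost grows by a factor of at most $1+\beta$. For $s\ge4/\beta$, the load is at most

$$\frac{z(s+1)}{1+\beta}\le(1-\beta/4)zs\le(1-2\delta)zs.$$

If $z\le C$, this covers all $s>h$.

If $z>C$, then $h=0$. In this case we also postpone all packets by one slot with probability $\beta$. By Lemma 3(e) with $\theta=2$, the expected cost grows by a further factor of at most $1+\beta$. For $s<4/\beta$, the expected load becomes at most $z(s-\beta)\le(1-2\delta)zs$.

Replace each profile by its member of $\mathcal P$ from (12), which raises no load. For one prescription, the LP in Step 1 is therefore feasible, with value at most $(1+\beta)^2(1+\delta)^2\,\mathrm{OPT}$.

*Feasibility of the output.* For $s\le h$, the values $n_i(s)$ are deterministic and (6) does not increase them, so (5) holds. For $s>h$, choose $j$ with $s_{j-1}<s\le s_j$. Then $zs_j>C$ and $s_j\le(1+\delta)s$. By Lemmas 8 and 9 and by (7), the selected profiles satisfy

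$$\sum_in_i(s)\le(1-2\delta)zs_j+j2^b\le(1-\delta)zs_j\le zs.$$

Lemma 4 therefore applies. The final ratio is at most $(1+\beta)^2(1+\delta)^2(1+6\beta)\le e^{9\beta}\le1+\varepsilon$. ∎

## Appendix E: Proof of Theorem 12

Both parts assign first packets by a matching. Given integers $c(s)\ge0$, call position $l\in\{1,\dots,N\}$ *compatible* with a profile $n$ if $c(s)\ge l$ whenever $n(s)\ge1$. The following conditions are equivalent:

- For every $s$, at most $c(s)$ plants have received a packet by slot $s$.
- The plants can be matched to distinct compatible positions.

The second clearly implies the first. For the converse, sort the plants by first packet, with silent plants last.

Below, $K$ is a sufficiently large integer depending only on $\varepsilon$, and $f$ counts the follow-up packets of an optimal schedule.

**Part (a).** We use the exact matching algorithm of [13]. In a bipartite multigraph with nonnegative integer weights, it finds a perfect matching of prescribed weight, if one exists, with probability at least $2/3$. Its running time is polynomial in the graph size and the largest weight. Its use for several simultaneous budgets is due to [14].

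Let $\pi(x)=x-\lfloor x/K\rfloor=\lceil(1-1/K)x\rceil$ for integers $x\ge0$. From left to right, partition the slots into maximal intervals $(t_{j-1},t_j]$ with

$$\pi(f(t_j))\le f(t_{j-1}+1).$$

Maximality gives $(1-1/K)f(t_j+1)>f(t_{j-1}+1)$ for all intervals but the last. There are thus $r=O(K\log NT)$ intervals. Enumerate their endpoints and the values $f_j=f(t_j)$. On interval $j$, put $c(s)=zs-\pi(f_j)$, and reject the guess if some $c(s)<0$. We seek binary profiles such that:

1. at most $c(s)$ plants have received a packet by slot $s$, for every $s$;
2. exactly $f_j$ follow-up packets lie in slots $1,\dots,t_j$, for every $j$.

For the correct guess, the optimal schedule qualifies. Conversely, since $\pi$ is nondecreasing, Lemma 11 turns any such profiles into profiles satisfying (5).

Specify an *option* for a plant by its first slot and its number of follow-up packets in each interval. These packets occupy the earliest slots of their interval that follow the first packet. Silence is also an option. There are at most $(T+1)^{r+1}$ options, and by Lemma 3(a) restricting to them loses nothing.

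Enumerate the largest option cost $F_{\max}\le\mathrm{OPT}$ in the resulting solution. Discard more expensive options. Round the remaining costs up to multiples of $F_{\max}/(KN)$, unless $F_{\max}=0$. The total error is at most $\mathrm{OPT}/K$.

Join each plant to each position by one edge for every compatible option. Label the edge with the option's $r$ cumulative follow-up counts and its rounded cost in these units. Read the labels as digits in base $KN^2T+1$, so that summing over a perfect matching produces no carries. Each target cost now defines an exact matching instance with weights $(KNT)^{O(r)}$.

Solve all these instances, apply Lemmas 11 and 4, and return the cheapest result. With probability at least $2/3$, the ratio is at most $(1+1/K)(1+(4+2\ln K)/K)\le1+\varepsilon$. The total time is $(KNT)^{O(r)}\,\mathrm{poly}(|I|)$.

**Part (b).** Put $W=\lceil\chi K^3\rceil$. Let a binary profile $n$ have its first packet in slot $s$. We claim that each of the following operations multiplies every mode cost by at most $(1-1/K)^{-2}$:

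- (i) deleting the packets after slot $s+W$;
- (ii) if $s>W$, replacing $n$ by one packet in slot $s-W$.

For (i) we may assume $s+W<T$. Let $v$ be optimal in (4). By hypothesis, $1/g\le\chi$.

*Case 1:* $\sigma(W)\ge\chi K^2$. Driving the state to zero in slot $s$ shows that

$$\sigma(s)+\lambda^s\sigma(W)v_{s+W}^2\le G(n)\le\sigma(s)+\lambda^s\chi.$$

Hence $v_{s+W}\le1/K$, and the sequence $(v-v_{s+W})_+/(1-v_{s+W})$ proves (i). The single packet in (ii) costs at most $\sigma(s-W)+\lambda^{s-W}\chi\le\sigma(s)\le G(n)$.

*Case 2:* $\sigma(W)<\chi K^2\le W/K$. Then $\lambda<1$ and $\lambda^W\le1/K$. Holding $v$ constant after slot $W$ adds at most

$$\frac{v_W^2\lambda^W}{1-\lambda}\le\frac{v_W^2\,\sigma(W)}{K-1}\le\frac{G(n)}{K-1}.$$

All packets after slot $W$ can thus be deleted within the stated factor. With Lemma 3(a), this proves both claims.

Suppose now that $f(T)\ge KzW$, and let $k$ be the first slot with $f(k)\ge KzW$. Apply Lemma 11 to the optimal schedule. The load becomes at most $z(s-W)$ for all $s\ge k$. Apply (ii) to the plants that start after slot $k+W$, and (i) to the others. Packets move forward by at most $W$ slots, and none enters slots $1,\dots,k$, so (5) holds. All remaining follow-up packets lie in slots up to $k+2W$, and there are at most $z(KW+2W+1)$ of them. If $f(T)<KzW$, the optimal schedule already meets this bound.

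The bound is a constant, so we can enumerate all follow-up packets. For each choice, let $c(s)$ be $zs$ minus their number in slots $1,\dots,s$, rejecting negative values. Charge each plant-position pair the cost of the cheapest compatible profile with the prescribed follow-up packets. A minimum-cost assignment followed by Lemma 4 attains the ratio $(1-1/K)^{-2}(1+(4+2\ln K)/K)\le1+\varepsilon$. ∎
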